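# Best Asymptotic Normality of Entropy Estimators Under a Fisher Information Bound: A Spectral Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study entropy estimation from a random sample when the only assumption on the density $g$ is a bound on its Fisher information. The information is measured by an arbitrary known Dirichlet form, and on $\mathbb R^d$ it may include a moment. We ask how closely an estimator can follow the sample average of $\log g$. Let $\lambda_1\le\lambda_2\le\cdots$ be the min–max values of the generator, and let the information bound exceed a fixed threshold, which is at most $\lambda_2$ when the spectrum is discrete. We prove that the mean absolute remainder can be made uniformly $o(n^{-1/2})$ if and only if $\lambda_k(\log k)/k\to\infty$. If $\lambda_k\asymp k^{1/\gamma}$, its exact minimax order is $(n\log n)^{-1/(1+\gamma)}$. No geometric condition on the space is needed, and the density may vanish or be unbounded. The upper bound uses a truncated heat kernel. The lower bound rests on a higher order Cheeger-type inequality, in terms of the heat trace, that loses no logarithm.

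**Index Terms**—Dirichlet forms, entropy estimation, Fisher information, heat kernel, Kullback–Leibler divergence, minimax rates.

## I. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $g$ with respect to a measure $\mu$, and that the negative entropy $H(g)=\int g\log g\,d\mu$ is to be estimated. Any estimator may be written as

$$\hat H_n=\frac1n\sum_{i=1}^n\log g(X_i)+\varepsilon_n. \tag{1.1}$$

If $\log g(X_1)$ has finite variance and

$$\mathbb E|\varepsilon_n|=o(n^{-1/2}), \tag{1.2}$$

then $\sqrt n\,\{\hat H_n-H(g)\}$ is asymptotically normal with variance $\operatorname{Var}[\log g(X_1)]$. This is the nonparametric efficiency bound, see Levit [15], and the estimator is called best asymptotically normal.

Eggermont and LaRiccia [6] studied (1.1) on the line for the entropy of a kernel estimator. They assumed a moment of order greater than some $\kappa>2$, together with finiteness of $\int|g'|^2/g$ and $\int|g''|^2/g$. Their almost sure bound for $\varepsilon_n$ is $n^{-2\kappa/(3\kappa+2)}$, up to a power of $\log n$. In two or more dimensions their bound is not $o(n^{-1/2})$. One would like to know exactly when an integral condition of Fisher type makes the remainder negligible.

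Their exponent suggests the answer. It equals $1/(1+\gamma)$ with $\gamma=\frac12+\frac1\kappa$, and $\lambda^\gamma$ is the order of the number of eigenvalues below $\lambda$ of the operator $-d^2/dx^2+|x|^\kappa$. The quadratic form of this operator, evaluated at $\sqrt g$, is

$$\frac14\int\frac{|g'|^2}{g}+\mathbb E|X_1|^\kappa. \tag{1.3}$$

We show that the spectrum decides the question in general. Replace (1.3) by $\mathcal E(\sqrt g)$, where $\mathcal E$ is any Dirichlet form, and let $\lambda_k$ be the min–max values of its generator. On every sufficiently large ball $\{g:\mathcal E(\sqrt g)\le A\}$, property (1.2) can be achieved uniformly if and only if

$$\frac{\lambda_k\log k}{k}\longrightarrow\infty. \tag{1.4}$$

This equivalence holds for each individual form, with no regularity assumption on its spectrum. When $\lambda_k\asymp k^{1/\gamma}$, we also find the exact minimax order of the remainder, $(n\log n)^{-1/(1+\gamma)}$.

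On the line, it follows that bounds on the Fisher information and on the moment of order $M$ yield (1.2) precisely when $M\ge2$. In the plane, bounds on the Fisher information and on $\mathbb E\exp(|X_1|^\alpha)$ yield it precisely when $\alpha>2$. Manifolds, fractals and countable alphabets are covered by the same theorem, see Section VIII.

The closest earlier minimax result is due to Han, Jiao, Weissman, and Wu [8]. They obtain the rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ on Lipschitz balls of order $s\le2$ on a cube, with an extension to rapidly decaying tails. Berrett, Samworth, and Yuan [4] and Berrett and Samworth [3] construct efficient nearest neighbor estimators on $\mathbb R^d$, under sufficient conditions that compare the local smoothness of $g$ with its size. The gain of a factor $\log n$ was discovered for finite alphabets, see Valiant and Valiant [20], Wu and Yang [21], and Jiao *et al.* [9]. The device of estimating without bias an analytic approximation of a singular functional goes back at least to Lepski, Nemirovski, and Spokoiny [14].

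In our setting there are no cubes, bump functions or pointwise heat kernel bounds. For the upper bound we use an estimator of the type introduced by Ahmad and Lin [1], and control its smoothing error by an inequality of Donsker and Varadhan [5]. For the lower bound we must produce many functions of small energy with disjoint supports, knowing only the spectrum. Higher order Cheeger inequalities do this at the cost of a factor $\log k$ in the energy, see Lee, Oveis Gharan, and Trevisan [13] and Louis *et al.* [16]; Miclo [18] treats general Markov operators. Such a loss would obscure (1.4), and we avoid it by working with the heat trace. Traces of random walks were used to find a single small nonexpanding set by Arora, Barak, and Steurer [2]. Our random construction is a Lipschitz version of the correlated rounding of Kleinberg and Tardos [11].

## II. ASSUMPTIONS AND THEOREMS

Let $\mu$ be a $\sigma$-finite measure on a standard Borel space, with $L^2(\mu)$ of infinite dimension. Unmarked integrals are with respect to $\mu$. Let $P_t=e^{-t\mathcal L}$ be a strongly continuous semigroup of self-adjoint contractions of $L^2(\mu)$ such that $0\le f\le1$ implies $0\le P_tf\le1$. Nothing else is assumed.

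The Dirichlet form is $\mathcal E(f)=\|\mathcal L^{1/2}f\|^2\in[0,\infty]$, and we call it the energy of $f$. It is the increasing limit, as $s\downarrow0$, of

$$\mathcal E_s(f)=\frac{\langle f,f-P_sf\rangle}{s}=\frac1{2s}\iint|f(x)-f(y)|^2\,dJ_s+\frac1s\int|f|^2(1-P_s1). \tag{2.1}$$

Here $J_s$ is the symmetric measure with $J_s(B\times B')=\langle1_B,P_s1_{B'}\rangle$, see [7, Secs. 1.3, 1.4]. For a function with values in a separable Hilbert space, the energy is the sum of the energies of the coordinates, and (2.1) remains valid. Two consequences of (2.1) will be used repeatedly.

- If $T$ has Lipschitz constant $\ell$ and $T(0)=0$, then $\mathcal E(T\circ f)\le\ell^2\mathcal E(f)$.
- If $f,f'\ge0$ have finite energy and disjoint supports, meaning $ff'=0$, then the bilinear form satisfies $\mathcal E(f,f')\le0$.

The information of a density is $I(g)=\mathcal E(\sqrt g)$. The minimax remainder is

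$$R_n(A)=\inf_{\hat H_n}\ \sup_{I(g)\le A}\ \mathbb E\Big|\hat H_n-\frac1n\sum_{i=1}^n\log g(X_i)\Big|. \tag{2.2}$$

Estimators may depend on the semigroup. They may also be randomized, since averaging out the randomization does not increase the risk.

Let $\lambda_k$ be the infimum, over all $k$-dimensional subspaces, of the largest energy of a unit vector in the subspace. If $\lambda_k\to\infty$, these numbers are the eigenvalues of $\mathcal L$. Put $N(\lambda)=\#\{k:\lambda_k\le\lambda\}$ and

$$Z(t)=\sum_{k\ge1}e^{-t\lambda_k}=\int_0^\infty N(s/t)\,e^{-s}\,ds. \tag{2.3}$$

This may be infinite, and it tends to infinity as $t\downarrow0$. Finally, let

$$\beta_k=\inf\max_{j\le k}\mathcal E(\varphi_j), \tag{2.4}$$

where $\varphi_1,\dots,\varphi_k$ range over nonnegative unit vectors with pairwise disjoint supports.

Some lower bound on $A$ is needed, since the class in (2.2) is empty for $A<\lambda_1$. We assume $A>\beta_2$. This threshold is finite, because some function of finite energy changes sign. If the spectrum is discrete, then $\beta_2\le\lambda_2$. Indeed, if one of the first two eigenfunctions, say $e$, changes sign, then $\mathcal E(e_\pm)\le\pm\mathcal E(e,e_\pm)\le\lambda_2\|e_\pm\|^2$. If neither does, orthogonality makes their supports disjoint.

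*Main Theorem 1:* Let $A>\beta_2$. Then

$$R_n(A)=o(n^{-1/2})\iff \lim_{k\to\infty}\frac{\lambda_k\log k}{k}=\infty, \tag{2.5}$$

$$R_n(A)=O(n^{-1/2})\iff \liminf_{k\to\infty}\frac{\lambda_k\log k}{k}>0. \tag{2.6}$$

When the conditions in (2.5) hold, a single sequence of estimators satisfies (1.2) for every $g$ with $I(g)<\infty$, uniformly on sets where $I$ is bounded.

The two spectral conditions are equivalent to $N(\lambda)=o(\lambda\log\lambda)$ and $N(\lambda)=O(\lambda\log\lambda)$, respectively.

*Theorem 2:* Let $A>\beta_2$.

a) For every $\gamma>0$,

$$R_n(A)=O\big((n\log n)^{-1/(1+\gamma)}\big)\iff\liminf_{k\to\infty}k^{-1/\gamma}\lambda_k>0.$$

b) Suppose that $Z(t)\le C_*Z(2t)<\infty$ for $0<t\le1$ and some constant $C_*$. For large $n$, let $t_n\to0$ be the solution of $nt=Z(t)/\log Z(t)$. Then $R_n(A)\asymp t_n$. In particular, if $\lambda_k\asymp k^{1/\gamma}$ as $k\to\infty$, then

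$$R_n(A)\asymp(n\log n)^{-1/(1+\gamma)}. \tag{2.7}$$

If $\operatorname{Var}[\log g(X_1)]$ is bounded on the class, the minimax mean absolute error for $H(g)$ itself differs from $R_n(A)$ by $O(n^{-1/2})$. In that case (2.6) characterizes uniform estimability of the entropy at the rate $n^{-1/2}$, and for $\gamma>1$ the rate (2.7) is also the minimax rate for $H(g)$.

The theorems follow from three lemmas. In Lemmas 1 and 2, and in Sections III–VI, the letters $c$ and $C$ denote positive absolute constants.

*Lemma 1:* Let $n\ge2$, $t>0$, $0<a\le\frac14$, and let $k\ge3$ be a real number with $Z(t)\le k$ and $Z(tk^{-a})\le k^{5/4}$. There is an estimator such that, for every density $g$,

$$\mathbb E|\varepsilon_n|\le C\Big\{tI(g)+\frac{k}{a\,n\log k}\Big\}.$$

*Lemma 2:*

a) For all $k\ge2$, we have $\beta_{\lceil ck\rceil}\le C\lambda_k\log k$.

b) If $Z$ is finite on $(0,\infty)$ and $U=-Z'/Z$, then $\beta_{\lceil cZ(t)\rceil}\le C\,U(t)$ for all $t>0$.

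Part a) is a version for Dirichlet forms of the bounds in [13], [16]. We use it only to show that $Z$ is finite. Part b) supplies the sharp logarithm.

*Lemma 3:* Let $A>\beta_2$. There are $c_A>0$ and $k_A$, depending only on $A$ and $\beta_2$, such that

$$R_n(A)\ge c_A\frac{k}{n\log k}\qquad\text{whenever}\quad k\ge k_A\quad\text{and}\quad\frac{k}{n\log k}\le\frac1{1+\beta_k}.$$

In the next three proofs, constants may depend on the semigroup, on $A$ and on $\gamma$.

*Proof of Sufficiency in Theorems 1 and 2a):* Under (1.4), formula (2.3) gives $Z(t)=o(t^{-1}\log(1/t))$. Fix $\delta>0$ and take $t=\delta n^{-1/2}$, $k=\delta\sqrt n\log n$ and $a=\frac15$. For large $n$, Lemma 1 applies and gives

$$\mathbb E|\varepsilon_n|\le C\delta\,(1+I(g))\,n^{-1/2}.$$

It remains to let $\delta$ tend to zero slowly enough with $n$. For (2.6), take $t=n^{-1/2}$ and $k=C\sqrt n\log n$ instead.

In Theorem 2a) we have $Z(t)\le Ct^{-\gamma}$ for $t\le1$. Apply Lemma 1 with $t=(n\log n)^{-1/(1+\gamma)}$, $k=Ct^{-\gamma}$ and $a=\min\{\frac14,\frac1{4\gamma}\}$. Q.E.D.

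*Proof of Necessity in Theorems 1 and 2a):* Every $\beta_k$ is finite by Lemma 2a). Put $n_k=\lceil(1+\beta_k)k/\log k\rceil$. For large $k$, Lemma 3 gives

$$R_{n_k}(A)\ge\frac{c_A}{2(1+\beta_k)}. \tag{2.8}$$

Each of the three hypotheses implies $R_n(A)=O(n^{-\alpha})$ for some $\alpha>0$. Hence $1+\beta_k\ge c(k/\log k)^\alpha$, and Lemma 2a) gives $\lambda_k\ge k^{\alpha/2}$ for large $k$. Thus $Z$ is finite and Lemma 2b) is available.

Suppose that $R_n(A)=o(n^{-1/2})$. Then (2.8) gives $\beta_k(\log k)/k\to\infty$. By Lemma 2b), the function $Y=(1+\log Z)/Z$ satisfies

$$Y'(t)=\frac{U(t)\log Z(t)}{Z(t)}\longrightarrow\infty,\qquad t\downarrow0.$$

Since $Y(0+)=0$, it follows that $Y(t)/t\to\infty$. Now $Z(1/\lambda_k)\ge k/e$, so $Y(1/\lambda_k)\le e(\log k)/k$ for large $k$. This proves (1.4). The same argument, with "bounded away from zero" in place of "tending to infinity," proves necessity in (2.6).

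In Theorem 2a), inequality (2.8) gives

$$(1+\beta_k)^{1+\gamma}\ge c\,n_k\log n_k\ge c\,(1+\beta_k)\,k.$$

So $\beta_k\ge ck^{1/\gamma}$ for large $k$. By Lemma 2b), $(Z^{-1/\gamma})'=\gamma^{-1}UZ^{-1/\gamma}\ge c$ near zero. Therefore $Z(t)\le Ct^{-\gamma}$ for small $t$, and we conclude by taking $t=1/\lambda_k$. Q.E.D.

*Proof of Theorem 2b):* The function $Z(t)/\{t\log Z(t)\}$ is continuous and decreasing near zero, and tends to infinity there. So $t_n$ is well defined.

Take $t=t_n$ and $k=Z(t)$. Iterating the hypothesis gives $Z(tk^{-a})\le C_*k^{1+a\log_2C_*}$. For a small fixed $a$ and large $n$, this is at most $k^{5/4}$. Lemma 1 then gives $R_n(A)\le Ct_n$.

Since $\log Z$ is convex,

$$U(t)\le\frac2t\log\frac{Z(t/2)}{Z(t)}\le\frac{2\log C_*}{t}.$$

Take $k=\lfloor\delta Z(t_n)\rfloor$ with $\delta$ small. Lemma 2b) gives $1+\beta_k\le C/t_n$, with $C$ independent of $\delta$, while $k/(n\log k)\sim\delta t_n$. So Lemma 3 applies when $\delta$ is small enough, and gives $R_n(A)\ge ct_n$.

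Finally, $\lambda_k\asymp k^{1/\gamma}$ implies $Z(t)\asymp t^{-\gamma}$ on $(0,2]$, which gives (2.7). Q.E.D.

## III. THE SMOOTHING ERROR

For nonnegative integrable functions we use the divergence

$$D(g,G)=\int\Big\{g\log\frac gG-g+G\Big\}.$$

Its integrand lies between $(\sqrt g-\sqrt G)^2$ and $(g-G)^2/G$.

Let $Z(t)<\infty$. Then $P_t$ has a symmetric kernel $p_t(x,y)\ge0$, whose integral in either variable is at most one. The function $\kappa_t(x)=\int p_t(x,y)^2\,d\mu(y)$ has integral $Z(2t)$. It is positive almost everywhere because $P_t$ is injective.

The heat kernel may be unbounded, so we truncate and renormalize it. Set

$$\bar p_t(x,y)=\min\{p_t(x,y),\kappa_t(x)\},\qquad K_t(x,y)=\frac{\bar p_t(x,y)}{\max\{\frac14,\int\bar p_t(x,y')\,d\mu(y')\}},$$

and write $K_tg(x)=\int K_t(x,y)g(y)\,d\mu(y)$. Since $(p-\kappa)_+\le p^2/(4\kappa)$, the truncation removes mass at most $\frac14$. So $K_t1=1$ wherever $P_t1\ge\frac12$, and

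$$\bar p_t\le K_t\le4\bar p_t,\qquad 0\le1-K_t1\le2(1-P_t1). \tag{3.1}$$

The next lemma combines the inequality of [5] with the truncation method of Maz'ya [17].

*Lemma 4:* Let $B_x=\{y:g(y)>g(x)/16\}$ and $q(x)=\int_{B_x}p_t(x,y)\,d\mu(y)$. Then

$$\int g\log(1/q)\le16\,tI(g).$$

*Proof:* Let $\varphi\ge0$ be bounded, of finite energy, and zero outside a set $B$ of finite measure. Fix $\delta>0$ and put $f_s=P_s1_B$ and $u_s=\delta+f_s$. For $s>0$ the curve $f_s$ is continuously differentiable in $L^2$, and

$$-\frac d{ds}\int\varphi^2\log u_s=\lim_{r\downarrow0}\mathcal E_r(\varphi^2/u_s,\,f_s).$$

For positive $u$, the inequality of the arithmetic and geometric means gives

$$\Big\{\frac{\varphi(x)^2}{u(x)}-\frac{\varphi(y)^2}{u(y)}\Big\}\{u(x)-u(y)\}\le\{\varphi(x)-\varphi(y)\}^2.$$

Also $\varphi^2f_s/u_s\le\varphi^2$. By the polarized form of (2.1), the limit above is at most $\mathcal E(\varphi)$. Integrating over $0<s<t$ and letting $\delta\downarrow0$, we obtain

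$$\int\varphi^2\log\frac1{P_t1_B}\le t\,\mathcal E(\varphi). \tag{3.2}$$

Now let $I(g)<\infty$ and $\psi=\sqrt g$. For $i\in\mathbb Z$, apply (3.2) to $\varphi_i=\min\{(\psi-2^i)_+,2^i\}$ and $B=\{\psi>2^i\}$. The sequence $(\varphi_i)$ is a $1$-Lipschitz function of $\psi$ with values in $\ell^2$, so $\sum_i\mathcal E(\varphi_i)\le I(g)$.

Where $2^{i+1}\le\psi(x)<2^{i+2}$, we have $\varphi_i(x)^2\ge g(x)/16$ and $\{\psi>2^i\}\subset B_x$. The integrand in (3.2) is nonnegative, so we may restrict the integral to this set and sum over $i$. Q.E.D.

*Lemma 5:* For every density $g$, we have $D(g,K_tg)\le C\,tI(g)$.

*Proof:* Put $G=K_tg$ and $\psi=\sqrt g$. Complete $K_t(x,y)\,d\mu(y)$ to a probability measure by adding an atom at an extra point, where $\psi=0$. Then $\sqrt{G(x)}$ is the $L^2$ norm of $\psi$ under this measure. The triangle inequality gives

$$\{\sqrt{G(x)}-\psi(x)\}^2\le\int K_t(x,y)\{\psi(y)-\psi(x)\}^2d\mu(y)+\{1-K_t1(x)\}\,g(x).$$

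By (3.1) and (2.1),

$$\int(\sqrt G-\sqrt g)^2\le8t\,\mathcal E_t(\psi)\le8tI(g). \tag{3.3}$$

Next, $p_t^2/\bar p_t\le p_t+p_t^2/\kappa_t(x)$, and the integral of the right side in $y$ is at most two. By Cauchy–Schwarz,

$$q(x)^2\le2\int_{B_x}\bar p_t(x,y)\,d\mu(y)\le\frac{32\,G(x)}{g(x)}.$$

On $\{g>4G\}$ we have $g\le4(\sqrt g-\sqrt G)^2$. There the integrand of $D(g,G)$ is at most

$$g\log(g/G)\le4(\log32)(\sqrt g-\sqrt G)^2+2g\log(1/q).$$

On $\{g\le4G\}$ it is at most $9(\sqrt g-\sqrt G)^2$. Now use (3.3) and Lemma 4. Q.E.D.

## IV. A SUBSTITUTE FOR THE LOGARITHM

For $z>0$, define

$$\Phi(z)=\log z+\int_z^\infty\frac{\sin^2\sqrt s}{s^2}\,ds.$$

Its derivative $(z-\sin^2\sqrt z)/z^2$ is entire. So $\Phi$ extends to an entire function of exponential type zero.

Let $\zeta$ be a standard complex normal variable, with $\mathbb E|\zeta|^2=1$. For entire $F$, Parseval's identity on circles gives

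$$\sum_{j\ge1}\frac{|F^{(j)}(z)|^2v^{j-1}}{j!}\le\sum_{j\ge1}\frac{|F^{(j)}(z)|^2v^{j-1}}{(j-1)!}=\mathbb E|F'(z+\sqrt v\,\zeta)|^2. \tag{4.1}$$

*Lemma 6:* For $z\ge0$ and $L\ge1$,

$$|\Phi(z)-\log(1+z)|\le\frac C{1+z},\qquad \mathbb E\Big|\Phi'(z+\sqrt{Lz}\,\zeta)-\frac1{1+z}\Big|^2\le\frac{Ce^{18L}}{(1+z)^3}.$$

*Proof:* The first bound, and the bound $|\Phi'(z)-(1+z)^{-1}|\le C(1+z)^{-2}$, follow from the formulas for $z\ge1$ and from continuity for $z\le1$. Differentiating once more shows that, for all complex $w$,

$$|\Phi''(w)|\le Ce^{2|\operatorname{Im}\sqrt w|}(1+|w|)^{-2}.$$

Let $z>0$ and $y=\sqrt L|\zeta|$, and let $w$ lie on the segment from $z$ to $z+\sqrt{Lz}\,\zeta$. Taking the root with nonnegative real part, we have $|\sqrt w-\sqrt z|\le|w-z|/\sqrt z\le y$. Hence $|\operatorname{Im}\sqrt w|\le y$ and $1+z\le2(1+|w|)(1+y^2)$. Therefore

$$|\Phi'(z+\sqrt{Lz}\,\zeta)-\Phi'(z)|\le\frac{C\sqrt z\,y(1+y^2)^2e^{2y}}{(1+z)^2}\le\frac{Ce^{3y}}{(1+z)^{3/2}}.$$

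Finally, $6y\le18L+|\zeta|^2/2$ and $\mathbb Ee^{|\zeta|^2/2}=2$. Q.E.D.

We also need unbiased estimators of entire functions. Let $(Y_i)$ be a Poisson process with finite intensity measure $\nu$. Let $u\ge0$ be bounded, and put $z=\int u\,d\nu$. For $F(w)=\sum_ja_jw^j$ real entire of exponential type, define the finite sum

$$F[u]=a_0+\sum_{j\ge1}a_j\sum_{i_1,\dots,i_j\ \mathrm{distinct}}u(Y_{i_1})\cdots u(Y_{i_j}).$$

For two such pairs $(F,u)$ and $(\tilde F,\tilde u)$,

$$\mathbb EF[u]=F(z),\qquad\operatorname{Cov}(F[u],\tilde F[\tilde u])=\sum_{j\ge1}\frac{F^{(j)}(z)\tilde F^{(j)}(\tilde z)}{j!}\Big(\int u\tilde u\,d\nu\Big)^j. \tag{4.2}$$

This is a case of the covariance identity in Last and Penrose [12]. To verify it for monomials, compare coefficients in

$$\mathbb E\prod_i\{1+\alpha u(Y_i)\}\{1+\tilde\alpha\tilde u(Y_i)\}=\exp\Big(\alpha z+\tilde\alpha\tilde z+\alpha\tilde\alpha\int u\tilde u\,d\nu\Big).$$

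The general case follows by dominated convergence, since the Taylor coefficients are dominated by those of a multiple of an exponential.

## V. THE ESTIMATOR AND THE PROOF OF LEMMA 1

We may assume $I(g)<\infty$. Put

$$t'=tk^{-a},\qquad\eta=k^{-1/4},\qquad L=\max\{1,(a\log k)/20\},$$

so that $e^{20L}\le Ck^a$. We use the kernel $K=(1-\eta)K_t+\eta K_{t'}$ and the envelope $\kappa=4\kappa_t+4\eta\kappa_{t'}$. By (3.1) and the hypotheses,

$$0\le K(x,y)\le\kappa(x),\qquad\int K(x,y)\,d\mu(x)\le4,\qquad\int\kappa\le8k. \tag{5.1}$$

Divide the sample into two halves. Let $\mathbb P_*$ denote averaging over one half, and let $2r$ be the size of the other. Draw an independent Poisson number with mean $r$, conditioned not to exceed $2r$. Take that many observations $Y_i$ from the second half. Define

$$b(x)=\frac{\kappa(x)}{rL},\qquad u_x(y)=\frac{K(x,y)}{r\,b(x)},\qquad\hat G(x)=\frac1r\sum_iK(x,Y_i),$$

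and

$$T=\mathbb P_*\big\{\log b(x)+\Phi[u_x]\big\}+1-\int\hat G. \tag{5.2}$$

Exchange the halves, and let $\hat H_n$ be the average of the two values of $T$, weighted by the sizes of the halves over which $\mathbb P_*$ is taken.

Set $\Delta=tI(g)+k/(nL)$. It suffices to prove that

$$\mathbb E|T-\mathbb P_*\log g|\le C\Delta.$$

The conditioning event has probability at least $\frac12$. At the cost of a factor two, we may therefore take $(Y_i)$ to be a Poisson process with intensity $d\nu=rg\,d\mu$, independent of $\mathbb P_*$.

Write

$$G=Kg,\qquad W=G+b,\qquad z=G/b,\qquad\xi(x)=\Phi[u_x]-\Phi(z(x)).$$

Then $\int u_x\,d\nu=z(x)$, and $\int u_x^2\,d\nu\le Lz(x)$ because $u_x\le L$. Lemma 5, convexity and (5.1) give

$$D(g,W)\le D(g,G)+\int b\le C\Delta. \tag{5.3}$$

Since $g\le2W+2(\sqrt g-\sqrt W)^2$, we also have

$$\int\frac g{1+z}=\int\frac{gb}W\le2\int b+2D(g,W)\le C\Delta. \tag{5.4}$$

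Let $\Omega=\{g\le4G/\eta\}$. Outside $\Omega$ we have $g>4K_{t'}g$, so Lemma 5 gives

$$\int_{\Omega^c}g\le4D(g,K_{t'}g)\le Ck^{-a}\Delta. \tag{5.5}$$

This bound is the reason for including the second time scale in $K$.

The error decomposes as

$$T-\mathbb P_*\log g=\int b+T_1+T_2+T_3+T_4+T_5,$$

where

$$T_1=\mathbb P_*\{\Phi(z)-\log(1+z)\},\qquad T_2=\mathbb P_*\log\frac Wg+1-\int W,$$

$$T_3=\mathbb P_*(\xi1_{\Omega^c}),\qquad T_4=\mathbb P_*(\xi1_\Omega)-\int_\Omega g\xi,\qquad T_5=\int_\Omega g\xi-\int(\hat G-G).$$

*The terms $T_1$ and $T_2$.* Lemma 6 and (5.4) give $\mathbb E|T_1|\le C\Delta$.

The mean of $T_2$ is $-D(g,W)$. On the set where $\frac14\le W/g\le4$, the function $g\log^2(W/g)$ is at most a constant times the integrand of $D(g,W)$. Off this set, the same is true of $g|\log(W/g)|$. Using a variance bound on the first set and a first moment bound on the second, we get

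$$\mathbb E|T_2|\le C\big(\Delta+\sqrt{\Delta/n}\big)\le C\Delta.$$

*The terms $T_3$ and $T_4$.* By (4.1), (4.2) and Lemma 6,

$$\mathbb E\xi(x)^2\le Lz\,\mathbb E|\Phi'(z+\sqrt{Lz}\,\zeta)|^2\le\frac{Ce^{20L}}{1+z}\le\frac{Ck^a}{1+z}.$$

With (5.5) this gives $\mathbb E|T_3|\le C\Delta$. Conditioning on $(Y_i)$ and using (5.4) gives $\mathbb ET_4^2\le Ck^a\Delta/n$.

*The term $T_5$.* Let $F_x(w)=g(x)1_\Omega(x)\Phi(w)-b(x)w$. Then

$$T_5=\int\{F_x[u_x]-F_x(z(x))\}\,d\mu(x).$$

The integral of the absolute value of this integrand is at most $\int g|\xi|+\int\hat G+\int G$, which has a finite second moment. We may thus compute the variance from (4.2). Put

$$\alpha_j(x)=\frac{|F_x^{(j)}(z(x))|\,(Lz(x))^{(j-1)/2}}{b(x)},$$

$$Q(x,x')=b(x)b(x')\int u_xu_{x'}\,d\nu=\frac1r\int K(x,y)K(x',y)g(y)\,d\mu(y).$$

The kernel $Q$ is symmetric and nonnegative, and $\int Q(x,x')\,d\mu(x')\le4G(x)/r$ by (5.1). In the $j$th term of (4.2), bound $j-1$ of the inner products by Cauchy–Schwarz. Then use $2\alpha_j(x)\alpha_j(x')\le\alpha_j(x)^2+\alpha_j(x')^2$ and (4.1). This yields

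$$\begin{aligned}\mathbb ET_5^2&\le\sum_{j\ge1}\frac1{j!}\iint\alpha_j(x)\alpha_j(x')Q(x,x')\le\frac4r\int G\sum_{j\ge1}\frac{\alpha_j^2}{j!}\\&\le\frac4r\int G\ \mathbb E\Big|\frac{g1_\Omega}b\,\Phi'(z+\sqrt{Lz}\,\zeta)-1\Big|^2.\end{aligned}$$

Since $W=b(1+z)$, Lemma 6 bounds the last integral by

$$\int_{\Omega^c}G+2\int_\Omega\frac{(g-W)^2}W+Ce^{18L}\int_\Omega\frac{g^2}{W^2}\,b.$$

Outside $\Omega$ we have $G\le g$. On $\Omega$ we have $g/W\le4/\eta$, and hence $(g-W)^2/W\le9\eta^{-1}(\sqrt g-\sqrt W)^2$. By (5.3) and (5.5),

$$\mathbb ET_5^2\le Ck^a\eta^{-2}\Delta/n\le Ck^{3/4}\Delta/n.$$

Finally, $k^{3/4}/n\le C\Delta$. So $\mathbb E|T_4|+\mathbb E|T_5|\le C\Delta$, and Lemma 1 is proved. Q.E.D.

## VI. FUNCTIONS WITH DISJOINT SUPPORTS

For a nonnegative sequence $h\in\ell^2$, define

$$\sigma_i(h)=\Big(h_i-\sup_{j\ne i}h_j\Big)_+.$$

At most one coordinate of $\sigma(h)$ is nonzero, and each coordinate is $\sqrt2$-Lipschitz. A difference $\sigma(h)-\sigma(h')$ has at most two nonzero coordinates, so

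$$\|\sigma(h)-\sigma(h')\|\le2\|h-h'\|. \tag{6.1}$$

Applied pointwise to a family of functions, $\sigma$ makes their supports disjoint and multiplies their total energy by at most four. The next lemma chooses a random family for which enough mass survives.

*Lemma 7:* Let $F(x,y)\ge0$ be measurable, where $y$ ranges over a $\sigma$-finite standard measure space with measure $\nu$. Regard $F$ as the map $x\mapsto F_x=F(x,\cdot)\in L^2(\nu)$, and put $\rho(x)=\|F_x\|$. Suppose that $m=\int\rho^2$ is finite and positive, and that

$$\mathcal E(F)\le Um,\qquad\iint\rho(x)\rho(x')\langle F_x,F_{x'}\rangle\,d\mu(x)\,d\mu(x')\le Sm.$$

Then there are at least $cm/S$ nonnegative unit vectors with disjoint supports, each of energy at most $CU$.

*Proof:* Let $\theta(s)=\min\{(s-1)_+,1\}$. For nonnegative $f\in L^2(\nu)$, write $\hat f=f/\|f\|$, and define a function $\Theta f$ of $(y,\tau)$, $\tau>0$, by

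$$\Theta f(y,\tau)=\|f\|\,\theta\big(\hat f(y)/\sqrt\tau\big),\qquad\Theta0=0.$$

The curve $s\mapsto\theta(s/\sqrt\tau)$ in $L^2(d\tau)$ has squared speed $\int_{s^2/4}^{s^2}d\tau/\tau=\log4$. So on unit vectors, $\Theta$ is $\sqrt{\log4}$-Lipschitz into $L^2(\nu\times d\tau)$. Also $\|\Theta f\|\le\|f\|$, and

$$\|f-f'\|^2=(\|f\|-\|f'\|)^2+\|f\|\,\|f'\|\,\|\hat f-\hat f'\|^2.$$

It follows that $\Theta$ is $3$-Lipschitz on the whole nonnegative cone.

Let $(y_i,\tau_i)$ be a Poisson process with intensity $\nu\times d\tau$, and put

$$h_i(x)=\Theta F_x(y_i,\tau_i),\qquad\varphi_i(x)=\sigma_i(h(x)).$$

The expectation of a sum over the points is the integral against the intensity. Apply this in (2.1), let $s\downarrow0$, and use (6.1). We obtain

$$\mathbb E\sum_i\mathcal E(\varphi_i)\le4\,\mathbb E\sum_i\mathcal E(h_i)=4\,\mathcal E(\Theta\circ F)\le36\,Um. \tag{6.2}$$

Since $\theta(s/\sqrt\tau)\le1_{\{\tau<s^2\}}$, the same formula gives

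$$\mathbb E\sum_i\|\varphi_i\|^4\le\iint\rho(x)^2\rho(x')^2\int\min\{\hat F_x^2,\hat F_{x'}^2\}\,d\nu\le Sm. \tag{6.3}$$

In the last step the minimum was bounded by $\hat F_x\hat F_{x'}$.

Now fix $x$ with $\rho(x)>0$. The region $\{\tau<\hat F_x(y)^2\}$, where $\Theta F_x>0$, has intensity one. Its subregion $\{\tau\le\hat F_x(y)^2/4\}$, where $\Theta F_x=\rho(x)$, has intensity $\frac14$. With probability $1/(4e)>1/11$, the region contains exactly one point and that point lies in the subregion. Hence

$$\mathbb E\sum_i\|\varphi_i\|^2\ge m/11. \tag{6.4}$$

Discard the indices with $\|\varphi_i\|^2>44S$, and those with $\mathcal E(\varphi_i)>44\cdot36\,U\|\varphi_i\|^2$. By (6.3) and (6.2), each group contributes at most $m/44$ to the left side of (6.4). The remaining nonzero functions have expected total squared norm at least $m/22$. Their expected number is therefore at least $m/(968S)$. Choose a realization with at least this many, and normalize them. Q.E.D.

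*Proof of Lemma 2b):* Take $F(x,y)=p_{t/2}(x,y)$ and $\nu=\mu$. In the eigenbasis $(e_j)$, the coordinates of $F_x$ are $e^{-t\lambda_j/2}e_j(x)$. So $m=Z(t)$ and $\mathcal E(F)=-Z'(t)$. Moreover $\langle F_x,F_{x'}\rangle=p_t(x,x')$, so the double integral in Lemma 7 equals $\langle\rho,P_t\rho\rangle\le m$. Apply the lemma with $S=1$. Q.E.D.

*Proof of Lemma 2a):* Let $\lambda>\lambda_k$. Choose orthonormal functions $f_1,\dots,f_k$ of energy at most $\lambda$, and regard $f=(f_j)$ as a map into $\mathbb R^k$. Let $\nu$ be the standard Gaussian measure on $\mathbb R^k$, let $\alpha^2=2\log k$, and put

$$F(x,y)=|f(x)|\exp\Big\{\alpha\frac{f(x)\cdot y}{|f(x)|}-\alpha^2\Big\},$$

with $F_x=0$ where $f(x)=0$. Then $\rho=|f|$ and $m=k$. If $\omega$ is the cosine of the angle between $f(x)$ and $f(x')$, then

$$\langle F_x,F_{x'}\rangle=|f(x)|\,|f(x')|\,e^{-\alpha^2(1-\omega)}.$$

Consequently $\|F_x-F_{x'}\|\le\alpha|f(x)-f(x')|$, and $\mathcal E(F)\le\alpha^2\lambda k$.

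Distinguishing $\omega\ge\frac12$ from $\omega<\frac12$ gives $e^{-\alpha^2(1-\omega)}\le4\omega^2+1/k$. So the double integral in Lemma 7 is at most

$$4\iint\{f(x)\cdot f(x')\}^2+k=5k.$$

Apply the lemma with $S=5$, and let $\lambda\downarrow\lambda_k$. Q.E.D.

## VII. REDUCTION TO A FINITE ALPHABET

In this section we prove Lemma 3. We use the following part of Wu and Yang [21, Theorem 1]. There are absolute constants $c_0,C_0>0$ such that, for $n'\ge C_0\,l/\log l$, every estimator of $H(\pi)=\sum_j\pi_j\log\pi_j$ from $n'$ independent observations of a distribution $\pi$ on $l$ letters satisfies

$$\sup_\pi\mathbb E\{\hat H-H(\pi)\}^2\ge c_0\Big(\frac l{n'\log l}\Big)^2. \tag{7.1}$$

Put $\epsilon=k/(n\log k)\le1$. By hypothesis, there are nonnegative unit vectors $\varphi_1,\dots,\varphi_k$ with disjoint supports and energies at most $1/\epsilon$. We first separate many of them from one function of bounded energy, which will carry most of the probability.

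Let $A_1=(A+\beta_2)/2$ and $A_2=(A+A_1)/2$. There are two nonnegative unit vectors with disjoint supports and energies at most $A_1$. One of them, say $u$, satisfies

$$\sum_j\int_{\{u>0\}}\varphi_j^2\le k/2. \tag{7.2}$$

For $0<\delta<1$, set $w_j=\sqrt{\delta\epsilon/k}\,\varphi_j$ and $w=\sum_jw_j$. Then $\|w\|^2\le\delta$ and $\mathcal E(w)\le\sum_j\mathcal E(w_j)\le\delta$.

Applying $\sigma$ to $(u,w_1,\dots,w_k)$ produces the functions $u'=(u-w)_+$ and $w_j'=(w_j-u)_+$, which have disjoint supports. They satisfy

$$\|u'\|\ge1-\sqrt\delta,\qquad\mathcal E(u')\le(\sqrt{A_1}+\sqrt\delta)^2,\qquad\sum_j\mathcal E(w_j')\le4(A+1).$$

Fix $\delta$, depending only on $A$ and $\beta_2$, so that $f_0=u'/\|u'\|$ has energy at most $A_2$.

By (7.2), at least $k/3$ indices have $\int_{\{u=0\}}\varphi_j^2\ge\frac14$, and hence $\|w_j'\|^2\ge\delta\epsilon/(4k)$. At most $k/6$ indices have $\mathcal E(w_j')>24(A+1)/k$. After normalization we obtain $l=\lceil k/6\rceil$ nonnegative unit vectors $f_1,\dots,f_l$ with

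$$\mathcal E(f_j)\le B/\epsilon,\qquad B=96(A+1)/\delta.$$

The supports of $f_0,f_1,\dots,f_l$ are disjoint.

Let $c_1=\min\{\frac12,(A-A_2)/B\}$ and $\omega=c_1\epsilon$. For a distribution $\pi$ on $l$ letters, put

$$g_\pi=(1-\omega)f_0^2+\omega\sum_{j=1}^l\pi_jf_j^2.$$

This is a density. The cross terms in its information are nonpositive, so $I(g_\pi)\le A_2+c_1B\le A$.

Suppose that an estimator has $\mathbb E|\varepsilon_n|\le R$ at every $g_\pi$. Given independent letters $j_1,j_2,\dots$ with law $\pi$, we can simulate a sample from $g_\pi$ as follows. With probability $1-\omega$ an observation is drawn from $f_0^2$. Otherwise we read the next letter $j$ and draw from $f_j^2$. The number $N_0$ of letters used is binomial, with mean $s=n\omega=c_1k/\log k$.

The sum $\sum_i\log g_\pi(X_i)$ equals $\sum_{i\le N_0}\log\pi_{j_i}$ plus terms known to the simulator. Subtract those terms from $n\hat H_n$ and divide by $s$. Call the result $\tilde H$.

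The sum $\sum_{i\le N_0}\log\pi_{j_i}$ has mean $sH(\pi)$. Its variance is at most $s\sum_j\pi_j\log^2\pi_j\le Cs\log^2k$. Therefore

$$\mathbb E|\tilde H-H(\pi)|\le v,\qquad v=\frac{nR}s+\frac{C\log k}{\sqrt s}.$$

Take $n_0=\lceil\max\{C_0,1\}\,k/\log k\rceil\ge2s$. Condition the simulation on $N_0\le n_0$, an event of probability at least $\frac12$ that does not involve the letters. This gives an estimator based on $n_0$ letters with mean absolute error at most $2v$.

The median of five independent copies has error greater than $y$ with probability at most $10(2v/y)^3$. Its mean squared error is thus at most $Cv^2$. By (7.1) with $n'=5n_0$, the number $v$ is bounded below by a positive absolute constant.

Since $(\log k)/\sqrt s\to0$ as $k\to\infty$, it follows for $k\ge k_A$ that $R\ge cs/n=c\,c_1\epsilon$. Q.E.D.

## VIII. EXAMPLES

Throughout, $A>\beta_2$, and we say that (1.2) is attainable when $R_n(A)=o(n^{-1/2})$.

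*Fisher information and moments.* On $\mathbb R^d$, take $\mathcal L=-\Delta+V$, where $\Delta$ now denotes the Laplacian and $V\ge0$ is locally bounded. Then $I(g)=\int|\nabla\sqrt g|^2+\mathbb EV(X_1)$, which is the $d$-dimensional form of (1.3).

Let $q_-(\lambda)$ and $q_+(\lambda)$ count the unit lattice cubes that are contained in, and that meet, the set $\{V\le\lambda\}$. Dirichlet–Neumann bracketing gives, for large $\lambda$,

$$c_d\,\lambda^{d/2}q_-(\lambda/2)\le N(\lambda)\le C_d\,\lambda^{d/2}q_+(\lambda).$$

For $V=|x|^M$ we get $\gamma=d/2+d/M$, so

$$R_n(A)\asymp(n\log n)^{-2M/\{(d+2)M+2d\}}. \tag{8.1}$$

For $d=1$ this has the exponent found in [6], with $M$ in place of $\kappa$. Property (1.2) is attainable exactly when $M\ge2$, and no second derivative is required.

On these classes $\operatorname{Var}[\log g(X_1)]$ is bounded. Indeed, $g\log^2g\le C_\delta(g^{1+\delta}+g^{1-\delta})$, and for small $\delta$ the two integrals are controlled by the Sobolev and Hölder inequalities. So (8.1) is also the minimax rate for $H(g)$ whenever $d/2+d/M>1$.

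For $d=2$ and $V=\exp(|x|^\alpha)$, we have $N(\lambda)\asymp\lambda(\log\lambda)^{2/\alpha}$. Thus (1.2) is attainable exactly when $\alpha>2$, and $R_n(A)\asymp n^{-1/2}$ when $\alpha=2$. For $d\ge3$ it is not attainable for any locally bounded $V$.

*A moment that does not control $|X_1|$.* In the plane, take $V=x_1^2x_2^2$, which vanishes on both axes. Simon [19] proved that $N(\lambda)\asymp\lambda^{3/2}\log\lambda$. Theorem 2b) gives $R_n(A)\asymp n^{-2/5}$.

*Manifolds and fractals.* On a closed Riemannian manifold of dimension $d$, take $\mathcal L=(-\Delta)^s$ with $0<s\le1$. Weyl's law gives $\gamma=d/(2s)$. Hence $R_n(A)\asymp(n\log n)^{-2s/(2s+d)}$, and (1.2) is attainable exactly when $d\le2s$. For the standard Laplacian on the Sierpiński gasket, $N(\lambda)\asymp\lambda^\gamma$ with $\gamma=\log3/\log5$, see [10]. So (2.7) holds there and (1.2) is attainable.

*Countable alphabets.* On the positive integers with counting measure, let $\mathcal L$ be multiplication by a nondecreasing $V\ge0$. Then $I(g)=\mathbb EV(X_1)$ and $\lambda_k=V(k)$. Property (1.2) is attainable exactly when $V(k)(\log k)/k\to\infty$.

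## IX. CONCLUDING REMARKS

The results concern convergence in mean, uniformly over the class. We do not prove almost sure bounds of the kind given in [6]. The estimator (5.2) requires the heat kernel, and no claim is made about its computational cost or its behavior in small samples.

The necessity statements apply to classes defined by first-order information alone. They do not exclude faster rates under an additional condition such as a bound on $\int|\mathcal Lg|^2/g$, the analog of the second Fisher-type integral in [6]. The truncation in Section III destroys the cancellation that such a condition would provide. Whether the spectrum alone determines the minimax remainder for these smaller classes is not settled here.

## REFERENCES

[1] I. A. Ahmad and P. E. Lin, "A nonparametric estimation of the entropy for absolutely continuous distributions," *IEEE Trans. Inform. Theory*, vol. 22, pp. 372–375, 1976.

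[2] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *J. ACM*, vol. 62, no. 5, 2015.

[3] T. B. Berrett and R. J. Samworth, "Efficient functional estimation and the super-oracle phenomenon," *Ann. Statist.*, vol. 51, pp. 668–690, 2023.

[4] T. B. Berrett, R. J. Samworth, and M. Yuan, "Efficient multivariate entropy estimation via $k$-nearest neighbour distances," *Ann. Statist.*, vol. 47, pp. 288–318, 2019.

[5] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, pp. 1–47, 1975.

[6] P. P. B. Eggermont and V. N. LaRiccia, "Best asymptotic normality of the kernel density entropy estimator for smooth densities," *IEEE Trans. Inform. Theory*, vol. 45, pp. 1321–1326, 1999.

[7] M. Fukushima, Y. Oshima, and M. Takeda, *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. Berlin, Germany: de Gruyter, 2011.

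[8] Y. Han, J. Jiao, T. Weissman, and Y. Wu, "Optimal rates of entropy estimation over Lipschitz balls," *Ann. Statist.*, vol. 48, pp. 3228–3250, 2020.

[9] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inform. Theory*, vol. 61, pp. 2835–2885, 2015.

[10] J. Kigami and M. L. Lapidus, "Weyl's problem for the spectral distribution of Laplacians on p.c.f. self-similar fractals," *Comm. Math. Phys.*, vol. 158, pp. 93–125, 1993.

[11] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, pp. 616–639, 2002.

[12] G. Last and M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probab. Theory Related Fields*, vol. 150, pp. 663–690, 2011.

[13] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, vol. 61, no. 6, 2014.

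[14] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, pp. 221–253, 1999.

[15] B. Ya. Levit, "Asymptotically efficient estimation of nonlinear functionals," *Probl. Inform. Transm.*, vol. 14, pp. 204–209, 1978.

[16] A. Louis, P. Raghavendra, P. Tetali, and S. Vempala, "Many sparse cuts via higher eigenvalues," in *Proc. 44th ACM Symp. Theory of Computing*, 2012, pp. 1131–1140.

[17] V. G. Maz'ya, *Sobolev Spaces*. Berlin, Germany: Springer, 1985.

[18] L. Miclo, "On hyperboundedness and spectrum of Markov operators," *Invent. Math.*, vol. 200, pp. 311–343, 2015.

[19] B. Simon, "Nonclassical eigenvalue asymptotics," *J. Funct. Anal.*, vol. 53, pp. 84–98, 1983.

[20] G. Valiant and P. Valiant, "Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs," in *Proc. 43rd ACM Symp. Theory of Computing*, 2011, pp. 685–694.

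[21] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inform. Theory*, vol. 62, pp. 3702–3720, 2016.
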